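# Approximation in measure of shift-equivariant maps by one-channel deep convolutional networks of dimension-independent size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deep ReLU convolutional networks with one channel, three filter taps and one scalar bias per layer, for inputs uniformly distributed on $[0,1]^d$. We prove that one such network can apply a continuous function of $r$ variables to all interior windows of the input simultaneously, to any accuracy in measure or in $L^q$ with $q<\infty$. Its depth and parameters do not depend on $d$. For a function in the unit ball of a Korobov space of order two, depth $\epsilon^{-1/4}$, up to logarithms and a polynomial in $1/\eta$, gives accuracy $\epsilon$ at each interior position outside a set of measure $\eta$. For small fixed $\eta$, the exponent $1/4$ is optimal. The exceptional set cannot be removed, and in $L^2$ a quadratic polynomial already requires depth at least of order $\epsilon^{-2/7}$.

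**Keywords** Deep convolutional neural networks · Weight sharing · Universality · Korobov spaces

**Mathematics Subject Classification** 68T07 · 41A25 · 41A63

## 1 Introduction

A convolutional layer treats all positions of a signal alike. The cost of a local task, measured in parameters, should therefore not depend on the length $d$ of the signal. This is the usual explanation for the efficiency of deep convolutional neural networks (DCNNs) on high-dimensional data.

The approximation theory of one-channel DCNNs began with Zhou [21, 22]. Mao and Zhou [13] extended it to Korobov spaces, and named shift-invariance as the presumed source of the efficiency of these networks. The constructions in [9, 11, 13, 21, 22], however, have depth growing at least linearly in $d$ for a fixed filter length. They copy the input into the empty space created by zero padding, and use position-dependent biases to assign different tasks to different positions. In the interior of a long signal there is no empty space, and a shared bias cannot tell positions apart. Moreover, Li, Lin and Shen [8] showed that on periodic signals of a fixed size, two channels give universality and one does not.

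We prove that one channel nevertheless suffices on long signals, with a number of parameters independent of the length, when the error is assessed with respect to Lebesgue measure.

Let $\sigma(t)=\max\{t,0\}$ act componentwise. For a filter $w$ supported in $\{0,1,2\}$, let $T^w=[w_{i-k}]$ be the Toeplitz matrix of convolution with $w$. It increases the length of a vector by two.

**Definition 1** A **DCNN with shared biases** of depth $J$ is given by filters $w^{(j)}$ supported in $\{0,1,2\}$ and numbers $b_j\in\mathbb R$ through
$$h^{(0)}(x)=x\in\mathbb R^d,\qquad h^{(j)}(x)=\sigma\big(T^{w^{(j)}}h^{(j-1)}(x)-b_j\mathbf 1\big),\quad j=1,\dots,J.$$
Its outputs at the **interior positions** are
$$\Phi_i(x)=h^{(J)}_{i+J}(x)-1,\qquad J<i\le d-J. \tag{1.1}$$

This is the network of [13, Definition 1] with $s=2$ and constant bias vectors. It has $4J$ parameters. Below, DCNN always means a network of this kind.

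The output $\Phi_i$ is a function of $x_{i-J},\dots,x_{i+J}$, and that function depends on neither $i$ nor $d$. We may therefore regard $\Phi_i$, $i\in\mathbb Z$, as defined on $\Omega=[0,1]^{\mathbb Z}$. We equip $\Omega$ with the product Lebesgue measure $\mathbb P$ and denote its $L^q$ norm by $\|\cdot\|_q$.

**Definition 2** A function $f$ on $[0,1]^r$ induces the **shift-equivariant map** with components
$$f_i(x)=f(x_{i-r+1},\dots,x_i).$$
For $1\le p\le\infty$, the **Korobov space** $X^{2,p}([0,1]^r)$ is the set of $f$ with zero boundary values and $D^kf\in L^p$ whenever $\max_jk_j\le2$. Its norm is $\|f\|_{\mathbf 2,p}=\|D^{(2,\dots,2)}f\|_p+\|f\|_p$.

**Remark 1** Suppose $r\le J$. An estimate for $\Phi_0-f_0$ on $\Omega$ is then an estimate for $\Phi_i-f_i$ on $[0,1]^d$, for every $d>2J$ and every interior $i$. Interior outputs do not see the padding. With circular padding the estimate holds at all $d$ positions.

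Throughout, $C$ denotes an absolute constant and $C_r$ a constant depending only on $r$. Both may change from line to line.

## 2 Main results

Our first theorem converts a fully connected network for one window into a DCNN for all windows. The depth grows only linearly. Write $\omega_f$ for the modulus of continuity of $f$ with respect to the maximum norm.

**Theorem 1** *Let $f:[0,1]^r\to[-1,1]$ be continuous. Let $F$ be a fully connected ReLU network on $[0,1]^r$ with $D\ge1$ hidden layers of width at most $W$ and arbitrary real weights. For all $n\in\mathbb N$ and $0<\eta<1$, there is a DCNN of depth*
$$r\le J\le(2rWn/\eta)^C\,D \tag{2.1}$$
*such that $|\Phi_0|\le1$ on $\Omega$ and*
$$\mathbb P\Big(|\Phi_0-f_0|>\|f-F\|_\infty+\omega_f(2^{-n})+2^{2-n}\Big)\le\eta. \tag{2.2}$$

For Korobov functions this gives the following rate.

**Theorem 2** *Let $1\le p\le\infty$, and let $f\in X^{2,p}([0,1]^r)$ satisfy $\|f\|_{\mathbf 2,p}\le1$. For all $\epsilon,\eta\in(0,\frac12)$, there is a DCNN of depth*
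$$J\le C_r\,\eta^{-C}\,\epsilon^{-1/4}\,|\log_2\epsilon|^{\frac54(r-1)+C} \tag{2.3}$$
*such that $|\Phi_0|\le1$ and $\mathbb P(|\Phi_0-f_0|>\epsilon)\le\eta$.*

Convergence in mean follows. So does universality for bounded measurable shift-equivariant maps, which need not be local.

**Corollary 1** *Let $1\le q<\infty$ and $0<\epsilon<\frac12$.*

(i) *For $f$ as in Theorem 2, some DCNN of depth $J\le C_r\epsilon^{-Cq}$ satisfies $\|\Phi_0-f_0\|_q\le\epsilon$.*

(ii) *For every measurable $g:\Omega\to[-1,1]$, some DCNN satisfies $\|\Phi_0-g\|_q\le\epsilon$.*

*Proof* For (i), use Theorem 2 with accuracy $\epsilon/2$ and $\eta=(\epsilon/4)^q$. Since $|f|\le1$ (see Section 6), the error is at most $\epsilon/2+2\eta^{1/q}=\epsilon$.

For (ii), approximate $g$ in $L^q$ by $f(x_{-k},\dots,x_k)$, with $f$ continuous and $|f|\le1$. Fully connected ReLU networks are dense in $C([0,1]^{2k+1})$, so Theorem 1 makes $\|\Phi_k-f_k\|_q$ arbitrarily small. Appending $k$ layers with filter $(1,0,0)$ and zero bias moves this output to position $0$. □

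The next theorem shows that the exponent $1/4$ and the exceptional set are both necessary.

**Theorem 3**

(i) *For each $r$ there is $c_r>0$ with the following property. For $0<\epsilon<c_r$ there is $f\in X^{2,\infty}([0,1]^r)$ with $\|f\|_{\mathbf 2,\infty}\le1$ such that every DCNN with $\mathbb P(|\Phi_0-f_0|>\epsilon)\le\frac1{64}$ satisfies*
$$J^2\log_2(2J)\ge c_r\epsilon^{-1/2}.$$

(ii) *If $f\in C([0,1]^r)$ vanishes on the boundary, then every DCNN satisfies*
$$\|\Phi_0-f_0\|_\infty\ge\tfrac12\max_{0\le t\le1}|f(t,\dots,t)|.$$

(iii) *There is an absolute $c_0>0$ such that, for $r=1$ and $f(t)=t(1-t)$, every DCNN of depth $J$ satisfies*
$$\|\Phi_0-f_0\|_2\ge c_0J^{-7/2},\qquad\mathbb P\big(|\Phi_0-f_0|\ge c_0J^{-7/2}\big)\ge\frac1{12J}.$$

**Example 1** A basic block in [13, Lemma 2] applies a quadratic polynomial to each of $d$ entries, uniformly within $\epsilon$, using depth $\mathcal O(d|\log\epsilon|)$. Yarotsky [20] approximates $t(1-t)$ with bounded width and depth $\mathcal O(|\log\epsilon|)$. By Theorem 1, depth $(|\log_2\epsilon|/\eta)^C$ therefore suffices for arbitrarily large $d$, if each interior output may fail with probability $\eta$. For $L^2$ accuracy $\epsilon$ at interior positions, the least depth lies between constant multiples of $\epsilon^{-2/7}$ and $\epsilon^{-C}$.

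## 3 Comparisons and discussion

For one Korobov function of all input variables, Montanelli and Du [14] obtained rates for ReLU networks from sparse grids. Up to logarithms, Mao and Zhou [13] obtained the $L^p$ rate $J^{-(2-1/p)}$ for one-channel convolutional networks, and Li and Zhang [9] obtained $J^{-2}$ and higher order analogues. Fully connected networks of bounded width reach $D^{-4}$ [10, 18, 19]. Yang and Fan [18] transfer this rate to convolutional networks with downsampling. These constructions evaluate $f$ once, using space that no other window occupies. Theorem 2 retains the exponent $4$ while evaluating $f$ on arbitrarily many overlapping windows, in the weaker sense of approximation in measure. By Theorem 3, this exponent is unattainable in $L^2$ and $L^\infty$.

With sufficiently many channels, sliding a fully connected network along a signal is straightforward; see Petersen and Voigtlaender [16]. The closest result on few channels is [8]. Its negative statement fixes the size of the signal and lets the error tend to zero. We fix the error and obtain one network for all sufficiently large sizes, so the two results are compatible.

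The construction has three ingredients.

1. A resonant filter, a threshold and an approximate inverse filter turn random fluctuations of the input into a sparse, locally periodic pattern of very large entries. We call these entries *markers*. The other entries are almost unchanged.
2. In the presence of markers, a tiny change of the filter acts as a position-dependent bias. This allows us to compute within each period after giving up a bounded number of further entries.
3. The data of a period are packed into one number. In the space thus freed, $F$ is simulated exactly, whatever the size of its weights.

Factoring long filters and using large biases to keep layers affine are ideas of Zhou [21]. Reading markers from a random sequence is classical in ergodic theory [6]. The pattern of quantizing, encoding and decoding appears in work on minimal width [7, 15], and computing through maxima of affine functions appears in [4]. Bit extraction is due to [3]. Our task is to realize these devices using only convolutions and scalar thresholds on a single channel.

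The construction uses large weights and high precision, so our bounds count real parameters and not bits (compare [12]). The exponent $C$ is large, and we do not determine the optimal dependence on $\eta$ or the optimal $L^q$ rate. We do not treat dependent inputs or two-dimensional convolutions.

## 4 Three basic blocks

We work with bounded sequences indexed by $\mathbb Z$. Let $(zh)_i=h_{i-1}$, and identify a filter with the Laurent polynomial $w=\sum_kw_kz^k$. Thus $wh$ is a convolution. Put $\|w\|=\sum_k|w_k|$ and $\pi(t)=\min\{\sigma(t),1\}$.

### 4.1 Thresholds and periodic biases

A **scheme** is a finite composition of steps of the forms
$$h\mapsto wh+\theta,\qquad h\mapsto\max\{h,\theta\},\qquad h\mapsto\min\{h,\theta\},\qquad\theta\in\mathbb R.$$
The first step has **cost** $k$ if $k$ is the least positive integer such that $w$ is supported in $[-k,k]$. The other two have cost $1$, and costs add. A scheme commutes with shifts. If its cost is $\Lambda$, its output at $0$ depends only on the entries in $[-\Lambda,\Lambda]$.

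**Lemma 1** *A scheme of cost $\Lambda$ that maps $\Omega$ into $[-1,1]^{\mathbb Z}$ coincides on $\Omega$ with $(\Phi_i)_{i\in\mathbb Z}$ for a DCNN of depth $\Lambda+1$.*

*Proof* Shift the indices of layer $j$ by $j$, so that the filters of a DCNN are supported in $\{-1,0,1\}$. A real polynomial of degree at most $2k$ is a product of $k$ real polynomials of degree at most $2$. Hence we may assume that every step has cost $1$.

Inductively, the state after $j$ steps is $u=\pm h^{(j)}+\text{constant}$. For a convolution step take $h^{(j+1)}=\sigma(wu+M)$, with $M$ so large that the argument is nonnegative for all $x\in\Omega$. For the other steps use
$$\max\{u,\theta\}=\sigma(u-\theta)+\theta,\qquad\min\{u,\theta\}=\theta-\sigma(\theta-u).$$
A last layer produces $\sigma(u+1)=u+1$. □

Let $1_S$ be the indicator sequence of $S\subset\mathbb Z$. For every filter $m$,
$$(1+m/B)(B1_S+u)=B1_S+(u+m1_S)+mu/B. \tag{4.1}$$
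So markers of height $B$ let us add $m1_S$ to $u$, with error at most $\|m\|\|u\|_\infty/B$. From now on $K\ge20$ is an odd integer and $e=1_{K\mathbb Z}$.

**Lemma 2** *Let $p,p'$ be $K$-periodic sequences, bounded by $M$ and zero on $K\mathbb Z$. Let $B\ge8KM$. There is a scheme of cost at most $3K$ that maps each $Be+u$ with $\|u\|_\infty\le M$ to $\frac B2e+u'$, where $u'=0$ on $K\mathbb Z$ and*
$$|u'_i-\max\{u_i,p_i\}-p'_i|\le7KM^2/B,\qquad i\notin K\mathbb Z.$$

*Proof* Every $K$-periodic sequence is $me$ for a filter $m$ supported in $[0,K-1]$. Using (4.1), add $-p$, take the maximum with $0$, and add $p+p'$. The two errors are at most $KM^2/B$ and $6KM^2/B$, and their sum is at most $M$. The entries are now at least $B-2M$ on $K\mathbb Z$ and at most $3M$ elsewhere. Take the minimum with $B/2$. □

In particular, $(p_i,p'_i)=(-M,0)$ keeps an entry, and $(p_i,p'_i)=(M,-M)$ erases it.

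### 4.2 Computing in densely filled blocks

A **register program** acts on a list of nonnegative numbers, called registers. Each of its assignments replaces one register by $\sigma$ of an affine function of all the registers. The program has **size** at most $T$ if it has at most $T$ assignments and all coefficients are bounded in absolute value by $2^T$. The $j$-th **block** consists of the positions $jK+11,\dots,jK+K-1$.

**Lemma 3** *Consider a program on $K-11$ registers of size at most $T$, where $T\ge K$. There are $B\in[2,2^{T^C}]$ and a scheme of cost at most $T^C$, with all outputs in $[0,1]$, such that the following holds. If $u\in\Omega$ and $\|h-Be-u\|_\infty\le1/B$, then the image of $h$ is uniformly within $2^{-T}$ of $e+\pi(u')$. Here $u'$ is obtained by running the program on each block of $u$, and is zero outside the blocks.*

The proof is in the Appendix. Using this lemma to evaluate $F$ would lose a power of $D$ and restrict its weights. We use it only for packing and unpacking.

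### 4.3 Computing in nearly empty blocks

Let $c\ge2$ and $K>8c^2$. Given vectors $U^{(j)}=(U^{(j)}_0,\dots,U^{(j)}_{c-1})$, $j\in\mathbb Z$, and $\alpha\in\{1,2c\}$, let $E_\alpha(U)$ be the sequence with entry $U^{(j)}_a$ at $jK+\alpha a$ and zeros elsewhere.

**Lemma 4** *Let $\{\alpha,\beta\}=\{1,2c\}$, $A\in\mathbb R^{c\times c}$ and $M\ge1$. There is a filter $V$ supported in $(-K/2,K/2)$ such that*
$$\sigma\big(VE_\alpha(U)\big)=E_\beta\big((\sigma(AU^{(j)}))_j\big)$$
*whenever $U^{(j)}\in[0,M]^c$ and $U^{(j)}_0=U^{(j)}_{c-1}=1$ for all $j$.*

*Proof* For integers $|s|,|t|<2c$ we have $|\beta s-\alpha t|<K$, and therefore
$$\beta s\equiv\alpha t\pmod K\quad\Longrightarrow\quad s=t=0. \tag{4.2}$$
The numbers $\beta a-\alpha b$, $0\le a,b<c$, thus form a set $\mathcal D\subset(-K/2,K/2)$ of $c^2$ distinct residues. Put $V_{\beta a-\alpha b}=A_{ab}$. At the other integers in $(-K/2,K/2)$ put $V_k=-\Gamma$, where $\Gamma=M\sum_{a,b}|A_{ab}|$. The entry of $VE_\alpha(U)$ at $jK+\beta a$ is then $(AU^{(j)})_a$.

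Let $i$ be any other position. Suppose that both $i$ and $i-\alpha(c-1)$ belong to $\mathcal D$ modulo $K$. Then
$$i\equiv\beta a-\alpha b\equiv\beta a'-\alpha b'+\alpha(c-1).$$
By (4.2), $b'-b=c-1$. Hence $b=0$ and $i\equiv\beta a$, a contradiction. So one of the two constant entries contributes $-\Gamma$ at $i$. The positive contributions total at most $\Gamma$, and $\sigma$ returns $0$. □

## 5 Constructing the network

### 5.1 Creating markers from the input

**Lemma 5** *Let $B\ge2$ and $\Lambda\in\mathbb N$. There are a scheme of cost at most $CK^9\Lambda(\log_2B)^3$ and a random $K$-periodic set $S=S(x)$ with the following properties. The residue classes belong to $S$ independently, each with probability $K^{-4/5}$. With probability at least $1-3/K$, the image $h$ of $x$ satisfies, for all $|i|\le\Lambda$,*
$$h_i=B\quad\text{if }i\in S,\qquad|h_i-(1-x_i)|\le1/B\quad\text{if }i\notin S. \tag{5.1}$$

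*Proof* Set
$$\lambda=\lceil\log_2(4B)\rceil,\quad N=\Lambda+2\lambda+1,\quad L=2^{10}K^8N\lambda,\quad\rho=1-1/L,\quad Z=z^K,$$
and define
$$\gamma(Z)=\Big(\sum_{j=0}^{L\lambda-1}\rho^jZ^j\Big)\Big(\sum_{j=0}^{2\lambda-1}2^{-j}Z^j\Big)^{2\lambda},\qquad g=\gamma(-Z),\qquad q=(1+\rho Z)(1+Z/2)^{2\lambda}.$$
Then $qg=(1-(-\rho Z)^{L\lambda})(1-(Z/2)^{2\lambda})^{2\lambda}$. Both $\rho^{L\lambda}$ and $2\lambda4^{-\lambda}$ are at most $2^{-\lambda}$, so
$$\|qg-1\|\le\exp(2^{1-\lambda})-1\le1/B. \tag{5.2}$$
For a threshold $\theta>0$ chosen below, the scheme computes successively
$$\xi=\tfrac12-x,\qquad y=g\xi,\qquad h'=q\max\{y,-\theta\}+\tfrac12,\qquad h=\min\{h',B\}.$$
Its cost is $\mathcal O(KL\lambda)$, as required. Note that
$$h'=qg\xi+\tfrac12+q\,\sigma(-y-\theta). \tag{5.3}$$

The scheme acts separately on the residue classes modulo $K$. Fix one class. Number its positions consecutively by $t\in\mathbb Z$, so that those in $[-\Lambda-(2\lambda+1)K,\Lambda]$ have numbers in $\{0,\dots,N\}$. Then
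$$Y_t:=(-1)^ty_t=\sum_j\gamma_j\xi'_{t-j},$$
where the variables $\xi'_t=(-1)^t\xi_t$ are independent and uniform on $[-\frac12,\frac12]$. Choose $\theta$ so that $\mathbb P(|Y_0|>\theta)=K^{-4/5}$, and put the class in $S$ when $|Y_0|>\theta$. The threshold is the same for all classes, and different classes are independent.

We show that $Y_t$ is unlikely to approach $\pm\theta$ for $0\le t\le N$. The coefficients of the second factor of $\gamma$ have sum $G\ge(3/2)^{2\lambda}\ge4B$. The coefficients of the first factor decrease from $1$, so $\|(1-Z)\gamma\|\le2G$. Thus $Y_t-Y_0$ is a combination of the partial sums $\sum_{k=1}^t\xi'_{k-j}$, with coefficients independent of $t$ whose absolute sum is at most $2G$. Doob's $L^2$ inequality gives
$$\mathbb E\max_{0\le t\le N}|Y_t-Y_0|\le2G\sqrt N.$$
With $\Delta=K^2G\sqrt N$, it follows that
$$\mathbb P\Big(\max_{0\le t\le N}|Y_t-Y_0|>\Delta\Big)\le2K^{-2}. \tag{5.4}$$

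The filter $\gamma$ has at most $2L\lambda$ nonzero coefficients, and their sum is at least $GL/2$. Hence $(\sum_j\gamma_j^2)^{1/2}\ge G\sqrt{L/(8\lambda)}$. Every hyperplane section of a unit cube has volume at most $\sqrt2$ [1]. The density of $Y_0$ is therefore at most $4\sqrt{\lambda/L}/G$, and
$$\mathbb P\big(\big||Y_0|-\theta\big|\le2\Delta\big)\le32\Delta\sqrt{\lambda/L}/G=K^{-2}. \tag{5.5}$$

Exclude the events in (5.4) and (5.5) for all $K$ classes. This removes probability at most $3/K$.

In a class outside $S$, we have $|y_t|<\theta$ for $0\le t\le N$. The last term of (5.3) then vanishes at the positions of this class in $[-\Lambda,\Lambda]$, and (5.2) gives (5.1).

In a class belonging to $S$, the variables $Y_0,\dots,Y_N$ have one sign and absolute values above $\theta+\Delta$. So one of any two consecutive entries among $y_0,\dots,y_N$ is below $-\theta-\Delta$. As a polynomial in $Z$, $q$ has nonnegative coefficients, and the first two are at least $1$. By (5.3), $h'_i\ge\Delta-1\ge B$ at the relevant positions. □

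### 5.2 Keeping one marker in each period

Call a $K$-periodic set **admissible** if it is nonempty, contains no two consecutive integers, and has a largest gap between successive elements that occurs only once per period.

**Lemma 6** *Let $B\ge2$ and $B_0=17K^4B^3$. There is a scheme of cost at most $CK^3$ with the following property. Suppose that $S$ is admissible, $x\in\Omega$, and $h$ satisfies (5.1) with $B_0$ in place of $B$ for all $i\in\mathbb Z$. Then the image of $h$ is uniformly within $1/B$ of*
$$Bz^\tau e+\tilde x,$$
*where $\tau\in S+1$, $\tilde x_i\in\{0,1,x_i\}$ for all $i$, and $\tilde x_i=x_i$ outside $S\cup(S+1)$.*

*Proof* Write $h=B_01_S+u$. We first ignore errors, so that $u=1-x$ outside $S$ and $u=0$ on $S$. For $1\le k<K$ and $0\le j<K$, consider
$$\mu_i=1_S(i-1)+1_S(i-1-k)-\sum_{t=1}^k1_S(i+j+t).$$
This sequence equals $m1_S$ for a filter $m$ independent of $S$, supported in $[-2K,2K]$, with $\|m\|\le2K$.

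For each pair $(k,j)$ in turn, add $-B\mu$ by (4.1), take the maximum with $-B$, and add $B\mu$. The maximum does not affect the markers. Outside $S$, these three steps replace $u_i$ by $\max\{u_i,B(\mu_i-1)\}$. Since $\mu_i\le2$ is an integer, they set $u_i=B$ when $\mu_i=2$ and change nothing else.

We have $\mu_i=2$ for some $(k,j)$ exactly when $i-1\in S$ and the gap ending at $i-1$ is shorter than some other gap. Thus all classes in $S+1$ are set to $B$, except for one class $\tau+K\mathbb Z$.

Now add $-B1_{S+1}$ and apply $h\mapsto\sigma(1-h)$. The result is $0$ on $S$, $B+x_i$ on $\tau+K\mathbb Z$, $1$ on the rest of $S+1$, and $x_i$ elsewhere.

In this ideal computation $\|u\|_\infty\le3KB$ at all times, and each operation on $u$ is $1$-Lipschitz. While the accumulated error is at most $1$, each of the at most $2K^2$ uses of (4.1) adds an error of at most $(2KB)(4KB)/B_0$. The total is at most $(1+16K^4B^2)/B_0\le1/B$. □

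### 5.3 Packing, evaluating and unpacking

Take $f,F,n,\eta$ as in Theorem 1, and put $c=W+r+6$. Let $K$ be the least odd integer exceeding $\max\{8c^2,(11/\eta)^5\}$. Set
$$m=K-13,\qquad T=10Kn.$$
For $t\in[0,1]$, let $\bar t$ be the number formed by its first $n$ binary digits, with all digits equal to $1$ when $t=1$.

Binary digits are read by repeating the assignments
$$\chi\leftarrow\sigma\big(A(\tfrac12-t)\big),\qquad\chi\leftarrow\sigma(1-\chi),\qquad t\leftarrow\sigma(2t-\chi). \tag{5.6}$$
The first $k$ rounds give the first $k$ digits, provided that $t=1$ or the fractional part of $2^kt$ is at most $1-2^k/A$. Indeed, under this condition every current value below $\frac12$ is at most $\frac12-1/A$.

For a list of numbers with $n$ binary digits each, define its code by
$$\langle t_1,\dots,t_m\rangle=\sum_{k=1}^m2^{-(k-1)n}t_k+2^{-mn-1}.$$
With $A=2^{mn+2}$, (5.6) recovers all $mn$ digits from any number within $2^{-mn-2}$ of the code.

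We describe three schemes with the markers at $K\mathbb Z$. The positions $13,\dots,K-1$ of a period hold the data $t_1,\dots,t_m$, and positions $11,12$ serve as working registers. Call the period **regular** if every $2^nt_k$ has fractional part at most $1-K^{-2}$.

**Packing.** A register program applies (5.6), with $A=2^nK^2$, to $t_1,\dots,t_m$. Starting from $P=0$, it appends each digit by $P\leftarrow2P+\chi$. It then replaces $P$ by $2^{-mn}(P+\frac12)$. In a regular period this gives $P=\langle\bar t_1,\dots,\bar t_m\rangle$. Finally it puts $(P+1)/3$ at position $K-1$, $1$ at position $K+1-c$, and $0$ in all other registers.

The program has size at most $T$. Realize it by Lemma 3, and denote the required marker height by $B_1$. Follow it with $h\mapsto\pi(3h-1)$, which makes the zeros and ones exact. The result is $z^{1-c}E_1(U)$, with one vector
$$(1,0,\dots,0,P',1),\qquad P'\in[0,1], \tag{5.7}$$
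for each period. Its last entry comes from the marker at the right end of that period. In a regular period, $|P'-P|\le3\cdot2^{-T}\le2^{-mn-2}$.

**Evaluating.** Let $\widehat F=\pi((F+1)/2)$. We act on (5.7) by layers $U\mapsto\sigma(AU)$ of width $c$. Two coordinates remain equal to $1$ and supply the biases. The others hold $P'$, an integer $Q$, two working values, a window of length $r$, and a hidden layer of $F$. The window and $Q$ are initially zero. Repeat the following for $k=1,\dots,m$.

1. Shift the window, and read the next $n$ digits of $P'$ into its last place.
2. Evaluate $\widehat F$ on the window, using $\pi(t)=\sigma(1-\sigma(1-t))$.
3. Append the first $n$ digits of this value to $Q$.

In regular periods $\widehat F$ is evaluated only on a finite grid. One sufficiently large constant in (5.6) therefore makes step 3 exact for all these values. Let $y_k$ be the truncated value from round $k$. In a regular period,
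$$\big|y_k-\widehat F(\bar t_{k-r+1},\dots,\bar t_k)\big|\le2^{-n},\qquad r\le k\le m. \tag{5.8}$$
The last layers produce $(0,\dots,0,Q',B_2)$, where $Q'=\pi(2^{-mn}(Q+\frac12))$ and $B_2$ is specified below. In a regular period $Q'=\langle y_1,\dots,y_m\rangle$.

There are $\mathcal O(K(n+D))$ layers, and we may take their number to be even. All their values are bounded for $P'\in[0,1]$, whether or not the period is regular. Lemma 4, used with alternating layouts, realizes them exactly at cost $\mathcal O(K^2(n+D))$. The result is $B_2e+u$ with $u\in\Omega$, and $Q'$ occupies position $K-1$ of its period.

**Unpacking.** A second program of size at most $T$ moves $Q'$ to a working register. It reads its $mn$ digits by (5.6) and writes $y_1,\dots,y_m$ at positions $13,\dots,K-1$. Realize this program by Lemma 3, and let $B_2$ be the height that it requires. Finish with $h\mapsto2h-1$.

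The complete scheme consists of Lemma 5 with height $B_0=17K^4B_1^3$, Lemma 6 with $B=B_1$, packing, evaluating and unpacking, in that order. In Lemma 5 we take $\Lambda$ to be the total cost of the four later parts. Those parts are defined without reference to $\Lambda$.

### 5.4 Counting the layers

The preceding bounds give
$$\Lambda\le CK^3+2T^C+CK^2(n+D),\qquad\log_2B_0\le T^C.$$
By Lemma 5, the complete scheme has cost at most $T^CD$, after increasing $C$. Its outputs always lie in $[-1,1]$, so Lemma 1 turns it into a DCNN. Since $T\le(2rWn/\eta)^C$, the upper bound in (2.1) follows. The cost is at least $K>r$, which gives the lower bound.

## 6 Estimating the error

*Proof of Theorem 1* Let $S$ be the random set of Lemma 5. We discard four events.

First, (5.1) fails with probability at most $3/K$.

Second, $S$ may be inadmissible. It is empty with probability at most $\exp(-K^{1/5})$, and it contains consecutive integers with probability at most $K\cdot K^{-8/5}$. Two equal gaps in one period give distinct residues $i,i'$ and an integer $1\le k<K/2$ such that $i,i-k,i',i'-k\in S$. At least three of these residues are distinct. Counting configurations with four and with three distinct residues bounds this probability by
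$$K^3K^{-16/5}+K^2K^{-12/5}.$$
Altogether, $S$ is inadmissible with probability at most $4K^{-1/5}$.

Third, $S$ meets $[-r-14,0]$ with probability at most $(r+15)K^{-4/5}\le K^{-1/5}$.

Fourth, the fractional part of $2^nx_i$ exceeds $1-K^{-2}$ for some $|i|\le K$ with probability at most $3/K$.

The total is at most $11K^{-1/5}\le\eta$. Fix $x$ outside these events.

The output at $0$ depends only on the entries in $[-\Lambda,\Lambda]$ of the sequence produced by Lemma 5. We may therefore modify its other entries so that (5.1) holds on all of $\mathbb Z$. Lemma 6 then applies. Choose the representative $\tau\in(-K,0]$ of the resulting marker class.

Since $S$ avoids $[-r-14,0]$, we have $\tau\le-r-14$, and $\tilde x_i=x_i$ for $1-r\le i\le0$. These $r$ positions are thus data positions of the period beginning at $\tau$. That period is regular, because $\tilde x_i\in\{0,1,x_i\}$.

All schemes commute with shifts, so Section 5.3 applies with markers at $\tau+K\mathbb Z$. By (5.8) and Lemma 3,
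$$\big|\Phi_0(x)-\big(2\widehat F(\bar x_{1-r},\dots,\bar x_0)-1\big)\big|\le2^{1-n}+2^{1-T}\le2^{2-n}.$$
The function $2\widehat F-1$ is $F$ truncated to $[-1,1]$, so it is within $\|f-F\|_\infty$ of $f$. Together with $|x_i-\bar x_i|\le2^{-n}$, this proves (2.2). □

*Proof of Theorem 2* The zero boundary values give
$$f(x)=\int_{[0,1]^r}\prod_{j=1}^r\mathcal G(x_j,t_j)\,D^{(2,\dots,2)}f(t)\,dt,\qquad\mathcal G(s,t)=-\min\{s,t\}(1-\max\{s,t\}).$$
Since $|\mathcal G|\le\frac14$ and $|\partial_s\mathcal G|\le1$, we have $|f|\le1$, $\omega_f(\delta)\le r\delta$, and $\|D^kf\|_1\le1$ whenever $\max_jk_j\le2$.

We use the following case of a theorem of Yang and Fan [18, Theorem 3.3 and Remark 2.1(3)]. There is a width $W$ depending only on $r$ such that, for every such $f$ and every $D\ge C_r$, some fully connected ReLU network $F$ of width $W$ and depth $D$ satisfies
$$\|f-F\|_\infty\le C_rD^{-4}(\log D)^{5(r-1)}.$$
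This is at most $\epsilon/2$ for some $D\le C_r\epsilon^{-1/4}|\log_2\epsilon|^{5(r-1)/4}$. Apply Theorem 1 with $n=\lceil\log_2((2r+8)/\epsilon)\rceil$. □

*Proof of Theorem 3* (i) We first bound the VC dimension $V$ of the sets $\{\Phi_0>0\}$ at depth $J$, by the counting method of [2, 3]. At most $2J+1$ neurons in each layer affect $\Phi_0$. Fix $v$ inputs and the activation patterns of all earlier layers at these inputs. The preactivations in the next layer are then polynomials of degree at most $J$ in the $4J$ parameters. By Warren's bound [17], they have at most $(CvJ^2)^{4J}$ sign patterns. If the inputs are shattered, then $2^v\le(CvJ^2)^{4J(J+1)}$. Hence $V\le CJ^2\log_2(2J)$.

Choose $\psi\in C_c^\infty(0,1)$ equal to $1$ on a set of measure at least $2^{-1/r}$. For a small $a_r>0$, all the functions
$$f^{s}(t)=a_rN^{-2}\sum_{j=0}^{N-1}s_j\psi(Nt_1-j)\prod_{k=2}^r\psi(t_k),\qquad s\in\{-1,1\}^N,$$
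have Korobov norm at most $1$. Let $N$ be the largest integer with $a_rN^{-2}>\epsilon$. For small $\epsilon$ we have $N\ge8$. The Varshamov–Gilbert bound gives at least $2^{N/8}$ sign vectors, any two of which differ in at least $N/8$ places.

Suppose that each corresponding function is approximated as in (i) at depth at most $J$. By appending identity layers we may assume that all depths equal $J$. Any two of the resulting sets $\{\Phi_0>0\}$ differ in measure by at least $\frac1{16}-\frac2{64}=\frac1{32}$. By Haussler's packing bound [5], a $\frac1{32}$-separated family in a class of VC dimension $V$ has at most $C^V$ members. So $N\le CV$, which proves (i).

(ii) A layer maps the constant sequence $t$ to the constant sequence $\sigma((w_0+w_1+w_2)t-b_j)$. Hence $\phi(t)=\Phi_0(\dots,t,t,\dots)$ is monotone. Let $\delta=\|\Phi_0-f_0\|_\infty$, which is a pointwise bound by continuity. Then $|\phi(0)|,|\phi(1)|\le\delta$. It follows that $|\phi(t)|\le\delta$ and $|f(t,\dots,t)|\le2\delta$ for all $t\in[0,1]$.

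(iii) Run the network with circular padding on $d=2J+1$ entries. This gives $\Psi:[0,1]^d\to\mathbb R^d$ such that each $\Psi_i(x)-f(x_i)$ has the law of $\Phi_0-f_0$. Write $\mathbf f(x)=(f(x_i))_i$, let $|\cdot|$ be the Euclidean norm, and set
$$\delta=\frac1{20dJ},\qquad\kappa=\frac\delta{40d},\qquad E=\{x:|\Psi(x)-\mathbf f(x)|<\kappa\}.$$
We claim that $\operatorname{vol}(E)\le\frac34$.

Delete all activations, and let $\ell^{(j)}$ be the resulting affine map from the input to layer $j$. The nonconstant components of these maps define at most $dJ$ hyperplanes, which divide the cube into convex cells.

On the cells where all $\ell^{(j)}_i$ are nonnegative, $\Psi$ agrees with one affine map. A monic quadratic has absolute value less than $\kappa$ on a set of length at most $2\sqrt{2\kappa}$. Applying this in the variable $x_1$ shows that the part of $E$ in these cells has volume less than $0.05$.

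On any other cell, take the first $j$ for which some $\ell^{(j)}_i$ is negative. There, layer $j$ equals $\sigma(\ell^{(j)})$, which is affine of rank less than $d$. Hence $\Psi$ is constant within the cell along some unit vector $v$ depending only on the cell.

Remove the points within distance $\delta$ of one of the hyperplanes. Also remove those having a coordinate within $1/(20d)$ of $0$, $\frac12$ or $1$. By [1], the removed volume is at most $2\sqrt2\,\delta dJ+0.2<0.35$.

Let $x\in E$ be a remaining point in a cell of the second kind. Then $x'=x+\delta v$ lies in the same cell, and $x_i,x_i'$ lie on the same side of $\frac12$. Therefore
$$|f(x'_i)-f(x_i)|=\delta|v_i|\,|1-x_i-x'_i|\ge\frac{\delta|v_i|}{20d}.$$
Thus $|\mathbf f(x')-\mathbf f(x)|\ge2\kappa$, while $\Psi(x')=\Psi(x)$. So $x'\notin E$. The map $x\mapsto x'$ is a translation within each cell, so it is injective and preserves volume. Consequently $\operatorname{vol}(E)-0.4\le1-\operatorname{vol}(E)$, which proves the claim.

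Since all coordinates of the error have the same law,
$$d\,\|\Phi_0-f_0\|_2^2\ge\kappa^2/4,\qquad d\,\mathbb P\big(|\Phi_0-f_0|\ge\kappa/\sqrt d\big)\ge1/4.$$
Finally, $d\le3J$ and $\kappa/\sqrt d=(800d^{5/2}J)^{-1}$. □

## Appendix: Proof of Lemma 3

**Step 1: reduction to elementary operations.** Let $\nu=K-10$, and let $v\in\mathbb R^\nu$ contain the entries at positions $10,\dots,K-1$ of a period. The registers are $v_2,\dots,v_\nu$. Let $Nv=(0,v_1,\dots,v_{\nu-1})$. We use three operations:

(a) replace $v_\nu$ by $\max\{v_\nu,\theta\}$;

(b) replace $v$ by $(I+\alpha N+\beta N^2)v$;

(c) replace $v$ by $(v_2,\dots,v_\nu,0)$.

For $\ell(v)=\sum_{k=1}^{\nu-1}\ell_kv_{\nu+1-k}$, they realize the move
$$v\mapsto\big(v_2,\dots,v_\nu,\sigma(\ell(v)+\theta)\big). \tag{A.1}$$
To see this, put $t(z)=1-\sum_k\ell_kz^k$. Apply (c) and then $t(N)$. The last entry is now $-\ell(v)$, and (a) increases it by $\sigma(\ell(v)+\theta)$. The matrix $t(N)^{-1}$ fixes the last unit vector, so applying it gives (A.1).

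We have $t(N)^{-1}=\tilde t(N)$, where $\tilde t$ is the Taylor polynomial of $1/t$ of degree less than $\nu$. If $|\ell_k|\le2^T$, then $t$ and $\tilde t$ have constant term $1$ and coefficients bounded by $X=(K2^T)^K$. By Cauchy's bound, their reciprocal roots have modulus at most $2X$. Each is therefore a product of at most $\nu$ real factors $1+\alpha z+\beta z^2$ with
$$|\alpha|,|\beta|\le H:=4X^2.$$
So (A.1) takes at most $2K$ elementary operations.

With $\ell(v)=v_2$ and $\theta=0$, (A.1) rotates the nonnegative registers. A full rotation with one move changed performs any prescribed assignment. The whole program thus takes $R\le2K^2T$ elementary operations. Each is $3H$-Lipschitz in the maximum norm. Starting from $[0,1]^\nu$, all states are bounded by $(3H)^R$.

**Step 2: simulation.** Put
$$M=(3H)^{R+2},\qquad a=\frac{2^{-T}}{120KM^3},\qquad B=a^{-3R-3}.$$
We maintain a state $B'e+u$ in which $u$ is uniformly within $\delta\le1$ of an ideal sequence. The ideal sequence has the current vectors $v$ at residues $10,\dots,K-1$ and zeros at residues $0,\dots,9$. To initialize it, erase residues $1,\dots,9$ by Lemma 2.

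Each operation below multiplies the height $B'$ by a factor of at least $a^3$. Every use of Lemma 2 therefore occurs at height at least $1/a\ge32KM$.

Operation (a) is an instance of Lemma 2. For (b), set $w=1+\alpha z+\beta z^2$ and $k=0$. For (c), set $w=1$ and $k=1$. In both cases $\|wu\|_\infty\le M$. Convolution with $w$ spreads the marker, and the following steps replace it by a single smaller one.

First apply $h\mapsto\max\{wh,-M\}$. Let $w^+$ be $w$ with its negative coefficients replaced by zero. The result is
$$B'w^+e+u^{(1)},\qquad\|u^{(1)}\|_\infty\le M,$$
and $u^{(1)}=wu$ outside residues $1,2$.

Next apply
$$h\mapsto\min\big\{\big(1-az^3(1-Hz-Hz^2)\big)h,\ 2M\big\}.$$
The polynomial $(1-Hz-Hz^2)w^+$ has constant term $1$, and its other coefficients are nonpositive. Before the minimum is taken, the part proportional to $B'$ therefore equals $-aB'$ at residue $3$. It is nonnegative at the other residues in $\{0,\dots,7\}$, and zero elsewhere. The result is
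$$-aB'z^3e+u^{(2)},\qquad\|u^{(2)}\|_\infty\le2M,$$
and $|u^{(2)}-u^{(1)}|\le3HaM$ outside residues $0,\dots,7$.

Then apply $h\mapsto\max\{(1-az^{k-3})h,-4M\}$. The result is
$$a^2B'z^ke+u^{(3)},\qquad\|u^{(3)}\|_\infty\le4M,$$
and $|u^{(3)}-u^{(2)}|\le2aM$ outside residue $3$.

Finally, apply $z^{-k}$. Use Lemma 2, with $4M$ in place of $M$, to erase residues $1,\dots,9$, and also residue $K-1$ in case (c). This adds an error of at most $112KM^2a$ and leaves markers of height $a^2B'/2$.

The ideal sequence vanishes at residues $8$ and $9$. Hence convolution with $w$ acts on residues $10,\dots,K-1$ exactly as (b). In case (c), the shift and the erasure give $(v_2,\dots,v_\nu,0)$. In all three cases the new error is at most
$$3H\delta+120KM^2a.$$

After the $R$ operations, erase residue $10$ and apply $\pi$, which turns the markers into ones. The error at every stage is at most
$$120KM^2a\sum_{j=0}^{R+1}(3H)^j\le120KM^3a=2^{-T}.$$
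This also justifies the assumption $\delta\le1$. The cost is $\mathcal O(RK)$. Since $K\le T$, both the cost and $\log_2B$ are at most $T^C$. □
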